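# DYNAMIC SMOOTHING DOES NOT OSCILLATE: THE LAST ITERATE OF GRADIENT METHODS WITH MOVING OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study individual runs of gradient methods whose objective changes with the iteration counter, as it does in dynamic smoothing on compact submanifolds. Convergence of the iterates says little about the multipliers, residuals, or sparsity patterns computed from them, because smoothing magnifies small displacements without bound. We prove a non-oscillation theorem. For semialgebraic data, and more generally in every polynomially bounded o-minimal structure, every definable quantity computed along a bounded run with vanishing increments is eventually monotone. The step size only has to stay uniformly below the inverse smoothness constant. No convexity, nondegeneracy, or constraint qualification is required. For centralized dynamic smoothing and its decentralized form without tracking, the multipliers converge and the sparsity patterns freeze after finitely many iterations. Along each run, the last iterate is generalized $\varepsilon$-stationary after $\mathcal O(\varepsilon^{-2})$ centralized or $\mathcal O(\varepsilon^{-5/2})$ decentralized iterations. An example shows that gradient tracking can destroy non-oscillation.

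## 1 INTRODUCTION

In decentralized composite optimization, $n$ agents exchange messages with their neighbors to solve

$$\min_{x\in\mathcal M}\ \bar f(x)+h(x),\qquad \bar f=\frac1n\sum_{i=1}^n f_i. \tag{1.1}$$

Here $\mathcal M$ is a compact submanifold, $f_i$ is a smooth private loss, and $h$ is a shared convex regularizer. Row-sparse PCA on the Stiefel manifold is the standard example. Dynamic smoothing replaces $h$ at iteration $k$ by its Moreau envelope $h_{\mu_k}$, with $\mu_k\downarrow0$. The DSPGT method of Anonymous (2027), which is our starting point, combines this with partial gradient tracking. It certifies a randomly chosen tail iterate after $\mathcal O(\varepsilon^{-3})$ rounds.

A user, however, keeps the last iterate $x_k$. From it they read a residual, a multiplier $\nabla h_{\mu_k}(x_k)$, and the features selected by $\operatorname{prox}_{\mu_kh}(x_k)$. A displacement of size $\mu_k$ can change each of these by a constant amount, so even a finite-length theorem for $(x_k)$ would let them fluctuate forever. Do they settle down?

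We answer this for all definable quantities at once. Our contributions are:

- **Non-oscillation of discrete gradient methods.** Under the hypotheses of Theorem 4.1, a run enters and leaves each definable set only finitely often. Both the set and the objective may depend on $k$, and projection retractions are allowed. To our knowledge this is new even for constant-step gradient descent on a fixed polynomial.
- **Last-iterate behavior of dynamic smoothing.** We obtain convergent multipliers, eventually constant supports, an eventually monotone nonsmooth objective, and last-iterate rates (Proposition 4.3).
- **Limits of the phenomenon.** The step-size threshold cannot be raised. DSPGT itself can oscillate, even for linear losses on a circle (Section 5).

## 2 Related work and dynamical context

**Dynamic smoothing.** Beck & Rosset (2023) and Peng et al. (2023) give the centralized $\mathcal O(\varepsilon^{-3})$ bound. Si et al. (2026) reach $\mathcal O(\varepsilon^{-2})$ with ADMM under a compatibility condition on $(\mathcal M,h)$. These results certify some iterate in a window. Our rates hold at every late iterate, but they need definable data and their constants depend on the run.

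**Convergence of iterates.** The Łojasiewicz–Kurdyka method gives finite length for a fixed objective (Kurdyka, 1998; Attouch et al., 2013). Under conditions on the schedule, it has been extended to variable smoothing (Xu et al., 2026; Tao, 2026) and to decentralized gradient descent (Qiu et al., 2024). Finite length still permits infinitely many turns around a curve.

**Non-oscillation.** Kurdyka et al. (2000) proved Thom's conjecture that secants of analytic gradient trajectories converge. Non-oscillation is a stronger property, long known only in special cases (Sanz, 1998). A December 2026 preprint, arXiv:2612.33902, announces it for gradient trajectories of definable potentials. As far as we know, that work concerns continuous time and a fixed potential, and we do not use it.

**Borrowed tools.** The desingularizing function is Kurdyka's construction. The comparison of radial and angular derivatives follows ideas of Kurdyka et al. (2000). Ordered fields of sequences go back to Boshernitzan (1984). The dichotomy between new scales and nested balls, and the iterated-logarithm obstruction in Lemma E.3, come from Hardy field theory (Aschenbrenner et al., 2017). Lemma E.4 is a discrete Levinson argument (Benzaid & Lutz, 1987).

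## 3 DYNAMIC SMOOTHING AS DESCENT ON A MOVING POTENTIAL

### 3.1 DEFINABILITY AND NON-OSCILLATION

Fix a polynomially bounded o-minimal expansion of the real field. "Definable" refers to this structure. The reader may substitute "semialgebraic" or "globally subanalytic".

**Definition 3.1.** *A sequence $(x_k)$ in $\mathbb R^N$ is non-oscillating if, for every $j\ge0$ and every definable real function $\varphi$, the sequence $\varphi(k,x_k,\dots,x_{k+j})$ is eventually monotone.*

No continuity is required of $\varphi$. Taking indicator functions shows that membership in any definable set is eventually constant.

### 3.2 GEOMETRY, NETWORK, AND GENERALIZED STATIONARITY

Let $\mathcal M$ be a compact $C^3$ embedded submanifold, with nearest-point map $\mathcal P$ and tangent projectors $P_x$. Each $\nabla f_i$ is Lipschitz on $\operatorname{conv}\mathcal M$, and $h$ is convex and Lipschitz. The mixing matrix $W$ is symmetric, doubly stochastic, and positive definite, with $\sigma_2=\|W-n^{-1}\mathbf 1\mathbf 1^\top\|<1$. Write $\bar x=\mathcal P(n^{-1}\sum_ix_i)$.

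Following Anonymous (2027), $\mathbf x\in\mathcal M^n$ is *generalized $\varepsilon$-stationary* if some $y$ and $z\in\partial h(y)$ satisfy

$$|P_{\bar x}(\nabla\bar f(\bar x)+z)|\le\varepsilon,\qquad|\bar x-y|\le\varepsilon,\qquad\max_i|x_i-\bar x|\le\varepsilon .$$

### 3.3 THE ITERATION AND ITS POTENTIAL

From a common initial point, the agents run

$$x_{i,k+1}=\mathcal P\Big(x_{i,k}+P_{x_{i,k}}\Big[\sum_jW_{ij}x_{j,k}-x_{i,k}-\alpha_k\nabla(f_i+h_{\mu_k})(x_{i,k})\Big]\Big). \tag{3.1}$$

This is the decentralized Riemannian gradient method of Chen et al. (2021), applied to the smoothed losses. For $n=1$ it is centralized dynamic smoothing. Each iteration needs one exchange, one proximal evaluation, and one projection per agent. As in the Euclidean case (Zeng & Yin, 2018), it is a unit Riemannian gradient step on

$$V_k(\mathbf x)=\tfrac12\langle\mathbf x,(I-W)\mathbf x\rangle+\alpha_k\sum_i(f_i+h_{\mu_k})(x_i).$$

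## 4 CONVERGENCE GUARANTEE

Step sizes are absorbed into the objective below. The term $Q$ accounts for a retraction and vanishes for Euclidean gradient descent.

**Theorem 4.1 (Non-oscillation).** *Let $F(x,t)$ and $Q(x,v)$ be definable, and put $F_k=F(\cdot,k)$. Let $(x_k)$ be a bounded sequence in $\mathbb R^N$ with $x_{k+1}-x_k\to0$ and*

$$x_{k+1}=x_k-\nabla F_k(x_k)+Q(x_k,x_{k+1}-x_k). \tag{4.1}$$

*Suppose there are $L<1$ and $\delta,C_Q>0$ such that, for all large $k$, the gradient $\nabla F_k$ is $L$-Lipschitz on the ball $B(x_k,\delta)$, and*

$$Q(x,0)=0,\qquad|Q(x,v)-Q(x',v')|\le C_Q(|v|+|v'|)(|x-x'|+|v-v'|) \tag{4.2}$$

*for $x,x'$ in that ball and $|v|,|v'|\le\delta$. Then $(x_k)$ is non-oscillating.*

**Corollary 4.2.** *Under these hypotheses, every bounded sequence $\varphi(k,x_k)$ with $\varphi$ definable converges, and*

$$|x_{k+1}-x_k|+|\nabla F_k(x_k)|=o(1/k).$$

*Proof.* Bounded, eventually monotone sequences converge and have summable increments. So $|x_{k+1}-x_k|$ is summable. It is also eventually monotone, hence $o(1/k)$. Equation (4.1) gives the gradient bound. □

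**Proposition 4.3 (Last iterate of dynamic smoothing).** *Let $\mathcal M$, $f_i$, and $h$ be definable. Take $\alpha_k=\alpha_0(k+1)^{-p}$ and $\mu_k=\mu_0(k+1)^{-q}$ with rational $0<q\le p<1$. Suppose $\alpha_0$ is sufficiently small and $\alpha_0/\mu_0<\lambda_{\min}(W)$. Then every run of (3.1) is non-oscillating, and:*

1. *All agents converge to one stationary point of (1.1), and each multiplier $\nabla h_{\mu_k}(x_{i,k})$ converges.*
2. *The support and signs of $\operatorname{prox}_{\mu_kh}(x_{i,k})$ are eventually constant, and $(\bar f+h)(x_{i,k})$ is eventually monotone.*
3. *The iterate $\mathbf x_k$ is generalized $\varepsilon_k$-stationary with $\varepsilon_k=\mathcal O(k^{p-1}+k^{-q}+k^{q/2-p})$. The last term is absent if $n=1$.*

*In particular, $(p,q)=(3/5,2/5)$ gives $\varepsilon_k=\mathcal O(k^{-2/5})$. For $n=1$, the choice $p=q=1/2$ gives $\varepsilon_k=\mathcal O(k^{-1/2})$. The constants depend on the run.*

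**Proof outline.** We take a maximal field $\mathbb K$ of mutually non-oscillating sequences and show that it contains the run.

First, translating and rescaling by elements of $\mathbb K$ preserves the gradient structure. A Lyapunov argument then gives finite length at every scale where the run is bounded (Appendix C).

Second, suppose the run has a best approximation in $\mathbb K$ but differs from it. An energy barrier keeps the error from moving back and forth between scales. The error then follows a scalar recursion, whose solution enlarges $\mathbb K$ (Appendix D).

Third, suppose there is no best approximation. The run then follows a reduced recursion on a definable manifold of minimal dimension. The Jacobian of this recursion is almost self-adjoint, so an exact solution shadows the run and again enlarges $\mathbb K$ (Appendix E).

Proposition 4.3 is proved in Appendix F.

## 5 Examples

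**Step size.** For $F(x)=Lx^2/2$ with $1<L<2$, gradient descent converges with alternating signs. The threshold $1$ therefore cannot be raised.

**Tracking.** With $h=0$, DSPGT starts from $s_{i,0}=\operatorname{grad}f_i(x_{i,0})$ and updates

$$x_i^+=\mathcal P\Big(\sum_jW_{ij}x_j-\alpha_kP_{x_i}s_i\Big),\qquad s_i^+=\sum_jW_{ij}s_j+\operatorname{grad}f_i(x_i^+)-\operatorname{grad}f_i(x_i).$$

Take two agents on the unit circle, with $W_{12}=1/4$, $f_{1,2}(u)=u_1\pm u_2$, and initial point $(1,0)$. Let $\alpha_k=\alpha_0(k+1)^{-p}$, with $0<p<1$ and $\alpha_0$ small.

By symmetry, $x_{1,2}=(\cos\vartheta,\pm\sin\vartheta)$ and $s_{1,2}=(s',\pm s)$. Conservation of the tracker mean gives $s'=-\sin\vartheta\,(\cos\vartheta-\sin\vartheta)$. Up to errors $\mathcal O(\vartheta^2+\alpha_k^2s^2)$,

$$\vartheta^+=\tfrac12\vartheta-\alpha_ks,\qquad s^+=\tfrac12\vartheta+(\tfrac12+\alpha_k)s,\qquad(\vartheta_0,s_0)=(0,1).$$

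By induction, $\vartheta=\mathcal O(\alpha_0)$ and $|\vartheta|+|s|/2$ decays geometrically. The pair never vanishes, because the linear part is uniformly invertible.

In the coordinates $(\vartheta,\sqrt{2\alpha_k}\,s)$, one step is multiplication by $\frac12I+\sqrt{\alpha_k/2}\,J+o(\sqrt{\alpha_k})$, where $J$ is the quarter turn. The rotation angles tend to zero and are not summable. Hence $\vartheta_k$ changes sign infinitely often.

## 6 Conclusion and scope

Small-step gradient methods on definable moving objectives do not oscillate. For dynamic smoothing, this controls the quantities that are read from the last iterate.

The result is asymptotic. It does not bound the time at which monotonicity begins, so the rates in Proposition 4.3 are not worst-case oracle bounds. On degenerate problems the frozen support may be larger than the support of the limit. Structures containing the unrestricted exponential are not covered. Whether tracking can cause more than exponentially small oscillations remains open.

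## A Notation and o-minimal tools

Let $\mathbb M$ be an elementary extension of the fixed structure, and let $\mathbb M\langle\xi\rangle$ denote the definable closure of $\mathbb M$ and $\xi$.

We write $a\lesssim b$ if $|a|\le C|b|$ for some real $C$, and $a=o(b)$ if this holds for every real $C>0$. The notation $a\asymp b$ means $a\lesssim b\lesssim a$, and $a\sim b$ means $a-b=o(b)$. An element is *bounded* if it is $\lesssim1$.

A *scale cut* is a nonempty, upward closed set $\mathcal R\subset\mathbb M^{>0}$ that is closed under multiplication by positive reals. Put $\mathcal R^-=\mathbb M^{\ge0}\setminus\mathcal R$. If $\mathcal R^-<\rho<\mathcal R$, then $\mathbb M\langle\rho\rangle$ consists of the germs of $\mathbb M$-definable functions on intervals $(r_-,r_+)$, with $r_-\in\mathcal R^-$ and $r_+\in\mathcal R$.

We use the following published facts.

**(T1) Tame topology** (van den Dries, 1998). Cell decomposition, definable choice, monotonicity, and triviality hold in families. They have these standard consequences:

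- The connected components of the fibers of a definable family form a definable family. If a component lies in a ball of radius $\varrho$, any two of its points are joined within it by a path of length $\lesssim\varrho$.
- Up to a set of smaller dimension, an $m$-dimensional definable set is a finite union of graphs of $C^3$ maps with bounded derivative over open subsets of coordinate $m$-planes.

**(T2) Preparation** (van den Dries & Speissegger, 2002). At a scale cut, every nonzero $f\in\mathbb M\langle\rho\rangle$ satisfies $f\sim a\rho^q$ for some $a\in\mathbb M$ and real $q$.

Applying this also to $f'$, and using the mean value theorem on $[\rho,2\rho]$, gives

$$\rho f'\lesssim f,\qquad\rho f'=o(1)\ \text{ if $f$ is bounded}. \tag{A.1}$$

For the second assertion, first subtract the real limit of $f$.

**(T3) Valuation property** (van den Dries & Speissegger, 2000, §9). Suppose $\mathbb M\langle\xi\rangle$ has an element that is not $\asymp$ any element of $\mathbb M$. Then $\xi-b$ is such an element for some $b\in\mathbb M$.

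By the exchange property, each $f\in\mathbb M\langle\rho\rangle$ at a scale cut therefore has a *best approximation* $b\in\mathbb M$, meaning $f-b\lesssim f-b'$ for all $b'\in\mathbb M$.

**(T4) Valuation inequality** (van den Dries, 1997). A finitely generated extension of $\mathbb R$ has a value group of finite rank. In particular, it contains no infinite sequence of unbounded positive elements $u_j$ with $u_{j+1}^{\,m}\le u_j$ for all $j,m$.

## B Scale fields

We identify real sequences that agree eventually. Write $a^+=(a_{k+1})$ and $\Delta a=a^+-a$.

A *scale field* is a set $\mathbb K$ of such germs with three properties:

1. It contains $k$ and is closed under definable functions and under $a\mapsto a^+$.
2. Each nonzero $a\in\mathbb K$ is eventually positive or eventually negative, and $a^+\asymp a$.
3. Each finite subset lies in a finitely generated subfield satisfying property 1. Generation is by definable functions.

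The germs of definable functions of $k$ form a scale field, by (T2). By Zorn's lemma there is a maximal scale field, which we fix and call $\mathbb K$. Its elements are eventually monotone. **To prove Theorem 4.1, it suffices to show that $x\in\mathbb K^N$.**

Every definable assertion about finitely many elements of $\mathbb K$ is eventually true or eventually false. By definable choice, $\mathbb K$ is an elementary extension of the real structure. A $\mathbb K$-definable object is thus a sequence of real objects, and the superscript $+$ shifts that sequence.

**Lemma B.1.** *Let $f$ be $\mathbb K$-definable, and bounded and Lipschitz on the unit ball uniformly in $k$. Then $\sup|f^+-f|$ is summable.*

*Proof.* Choose a $\mathbb K$-point $u$ attaining half the supremum. Then $f^+(u)-f(u)=\Delta(f(u))+\mathcal O(|\Delta u|)$. Bounded elements of $\mathbb K$ have summable increments. □

The *approximation radii* of the run form the scale cut

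$$\mathcal R=\{r\in\mathbb K^{>0}:\ x-c=\mathcal O(r)\text{ for some }c\in\mathbb K^N\},$$

which contains $1$. Put $\lambda_r=r^+/r$.

Suppose $c\in\mathbb K^N$ and $z=x-c\to0$. Define

$$\Phi(z)=\tfrac12|c+z|^2-F_k(c+z)-\langle c^+-Q(c,\Delta c),z\rangle-\text{const},\qquad\Phi(0)=0.$$

On a fixed ball about $0$, this function is $(1-L)$-strongly convex and has a $2$-Lipschitz gradient. By (4.1) and (4.2),

$$z^+=\nabla\Phi(z)+e,\qquad|e|\lesssim(|\Delta c|+|z^+-z|)(|z|+|z^+|). \tag{B.1}$$

## C Auxiliary descent estimates

### C.1 Two models

In both models, $v_*\ge0$ satisfies $v_*\lesssim\Delta f$ for some bounded $f\in\mathbb K$, and $C_0,\delta_0$ are real constants.

**Flat model.** The base point is $k$, and $\mathbb F=\mathbb K$. The set $Y$ is bounded, open, and $\mathbb K$-definable, and $H$ is a $\mathbb K$-definable $C^1$ function on $Y$. A *step* is a pair $(y,\hat y)$ such that:

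- $B(y,2\delta_0)\subset Y$, and on this ball $\nabla H$ is $C_0$-Lipschitz and $\frac12|\cdot|^2-H$ is convex;
- $|\hat y-y|\le\delta_0$ and $|\hat y-y+\nabla H(y)|\le v_*+|\hat y-y|/8$.

Its terminal base point is $k+1$.

**Polar model.** The base point is $(k,\rho)$, and $\mathbb F=\mathbb K\langle\rho\rangle$ at the cut $\mathcal R$. The function $\Phi$ is as in Appendix B, with $|\nabla\Phi(0)|\in\mathcal R^-$. Here $Y$ is the unit sphere and $H(y)=-\Phi(\rho y)/\rho^2$.

A step goes from $z=\rho y$ to $\hat z=\hat\rho\hat y$, where $|\hat z|\le\delta_0\le1/(4C_0)$ and

$$\hat z=\nabla\Phi(z)+e,\qquad|e|\le C_0(v_*+|\hat z-z|)(|z|+|\hat z|).$$

Its terminal base point is $(k+1,\hat\rho)$. These conditions give $e=o(\rho)$ and $\hat\rho\asymp\rho$.

**Transfer.** A definable assertion holds over $\mathbb F$ exactly when it holds *near the limit*: for all large $k$ and, in the polar model, all $\rho$ in some interval $(r_-,r_+)$ around the cut.

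A positive definable supremum is attained up to a factor two at an $\mathbb F$-point. If it is infinite, some $\mathbb F$-point exceeds any prescribed value. Consequently, an $\mathcal O$-bound, an $o$-bound, or membership in a proper convex subgroup holds uniformly once it holds at each $\mathbb F$-point. We call this *uniformity*.

**Notation for steps.** Put $g(y)=|\operatorname{grad}_YH(y)|+k^{-2}$. For a step with coordinates in $\mathbb F$, let $\sigma f$ be the value of $f\in\mathbb F$ at its terminal base point. A hat on a function has the same meaning. By (T2) and property 2, $\sigma f\asymp f$.

For $a\in Y(\mathbb F)$ in the polar model, put

$$\lambda(a)=\langle\nabla\Phi(\rho a),a\rangle/\rho\asymp1,\qquad\sigma_af=f(k+1,\lambda(a)\rho),\qquad v_a=v_*+\rho|\lambda(a)-1|.$$

In the flat model, put $\sigma_af=f^+$ and $v_a=v_*$. In both models, define

$$I_a=\{v\in\mathbb F:\ v\lesssim\sigma_af-f\text{ for some bounded }f\in\mathbb F\}.$$

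This is a convex additive group of infinitesimals, and it contains $k^{-2}$ and $v_a$.

**Lemma C.1 (One step).** *Consider an $\mathbb F$-step from $y$. Put $g=g(y)$ and $d_a=|H(y)-H(a)|+g+g(a)+v_a$.*

*(i) For bounded $f$, $\sigma f-\sigma_af=o(d_a)$. In the polar model, $\hat\rho/\rho-\lambda(a)\lesssim d_a$.*

*(ii) There is a positive $\omega=o(1)$, with $\omega\in o(d_a)+I_a$ for every $a$, such that*

$$\hat H(\hat y)\le\sigma(H(y))-\kappa g^2+C\omega^2. \tag{C.1}$$

*Moreover, $\hat y$ and $\sigma y$ are joined by a path of length at most $C(g+\omega)$ on which $\hat g\le C(g+\omega)$. The real constants $\kappa,C>0$ do not depend on the step. In the flat model, $\omega\in I_a$.*

*Proof.* In the flat model, (i) is trivial. Put $p=\sigma(\nabla H(y))=\nabla\hat H(\sigma y)$ and

$$\omega=k^{-2}+v_*+|\sigma y-y|+|p-\nabla H(y)|.$$

Then $\hat y-\sigma y=-p+e'$ with $|e'|\le|p|/7+C\omega$. Convexity of $\frac12|\cdot|^2-\hat H$ gives

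$$\hat H(\hat y)\le\hat H(\sigma y)-\tfrac12|p|^2+\tfrac12|e'|^2,$$

which implies (C.1). The path is the straight segment.

In the polar model, differentiate $H(a)$ with respect to $\rho$. Since $\rho a'=o(1)$,

$$\lambda(a)=-2H(a)-\rho\,(H(a))'+\mathcal O(g(a)).$$

Subtract the same identity for $y$, and apply (A.1) to $H(y)-H(a)$. This gives $\lambda(y)-\lambda(a)\lesssim d_a$. Also $|\hat z-z|\le\rho|\lambda(y)-1|+\rho g+|e|$, so $|e|/\rho\lesssim v_a+\rho d_a$. Hence $\hat\rho/\rho-\lambda(a)\lesssim d_a$. The rest of (i) follows from (A.1) and the mean value theorem.

Now put $\zeta=\nabla\Phi(\rho y)/\rho$ and

$$\omega=k^{-2}+|e|/\rho+|\sigma y-y|+|\sigma\zeta-\zeta|.$$

We have $\hat y=\zeta'/|\zeta'|$, where $|\zeta'-\sigma\zeta|\le\omega$ and both $\langle\zeta',\sigma y\rangle$ and $|\zeta'|$ lie between fixed positive constants. Thus $d=|\hat y-\sigma y|$ is comparable to $g$, up to $\mathcal O(\omega)$. Convexity of $\Phi^+$ gives

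$$\hat H(\sigma y)-\hat H(\hat y)\ge\langle\sigma\zeta,\hat y-\sigma y\rangle\ge\tfrac12|\zeta'|d^2-\omega d.$$

This proves (C.1). The path is the shorter great-circle arc. □

### C.2 Walls and blocks

At a fixed base point, let $m(t)=\inf\{g(y):H(y)=t\}$ for $t\in H(Y)$. Choose $\xi(t)$ definably with $H(\xi(t))=t$ and $g(\xi(t))\le2m(t)$. Differentiating gives $1\le2m|\xi'|$ outside a finite set.

Put $\psi(t)=2\int_{-\infty}^t\|\xi'\|_1$, with integrand zero outside $H(Y)$. Each coordinate of $\xi$ has boundedly many monotone pieces. So $\psi$ is definable, continuous, and uniformly bounded, and $\psi'\ge1/m$.

Choose breakpoints $t_1<\dots<t_J$ in $\mathbb F$, including the exceptional points, between which $\psi'$ is monotone. Boundedness of $\psi$ gives

$$\min_l|H(y)-t_l|\lesssim g(y). \tag{C.2}$$

A level $\beta\in\mathbb F$ is a *wall* if no step has both $H(y)\le\beta$ and $\hat H(\hat y)>\sigma\beta$.

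**Lemma C.2 (Walls).** *Let $D=\min_l|\beta-t_l|$, and suppose $D\notin I_a$ for some $a$. In the polar model, suppose also that $|\beta-H(a)|+g(a)\lesssim D$. Then $\beta$ is a wall.*

*Proof.* For a step crossing $\beta$ upward, (C.1) gives $g\lesssim\omega$ and $0\le\sigma(\beta-H(y))\lesssim\omega^2$. By (C.2), $D\lesssim\omega$.

In the flat model this contradicts $\omega\in I_a$. In the polar model, $d_a\lesssim D+\omega+v_a$, so $\omega\in o(D+\omega)+I_a$. Thus $\omega=o(D)$, again a contradiction. □

Among the midpoints $(t_l+t_{l+1})/2$, retain those that are walls. They divide $Y$ into *blocks*, ordered by the value of $H$, with each wall assigned to the block below it. Near the limit, no step moves to a higher block.

**Lemma C.3 (Summability).** *Each nonempty block has a reference point $a\in Y(\mathbb F)$ in it, and a positive $v_0\in I_a$, such that $d_a\lesssim g+v_0$ on the block. Along every chain of consecutive steps near the limit, $\sum(g+v_0)$ is bounded by a constant independent of the chain.*

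*Proof.* Let $Y_l$ be the part of $Y$ whose nearest breakpoint is $t_l$. When it is nonempty, choose $a_l\in Y_l$ minimizing $g$ up to a factor two. In the given block, let $a=a_j$ have the smallest $g(a_j)$, and put $I=I_a$.

Suppose $Y_i$ lies in the block, but $|t_i-t_j|$ is neither $\lesssim g(a_i)$ nor in $I$. By (C.2), the midpoint of the widest gap between $t_i$ and $t_j$ satisfies Lemma C.2. This is impossible inside a block. Hence $d_a\lesssim g+v_0$ on the block, for some $v_0\in I$ with $v_0\ge v_a$.

For steps starting in the block, $\omega$ and all $\sigma f-f$ with $f$ bounded now lie in $o(g)+I$. Call a step *slow* if $g\in I$, and *fast* otherwise.

*Fast steps.* Let $\Lambda$ be a bounded definable function of the base point and the level. Suppose it is nondecreasing in the level, with derivative at least $\min(\psi',1/v')$ for some positive $v'\in I$.

For a fast step, the levels between $\hat H(\hat y)$ and $\sigma(H(y))$ fill an interval of length at least $\kappa g^2/2$. On it, $\hat\psi'\ge1/(2Cg)$ by Lemma C.1. Also $\sigma v'$ and $\sigma\Lambda-\Lambda$ are $o(g)$. So the step lowers $\Lambda$ by at least $c_1g$, where $c_1=\kappa/(8C)$.

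*Slow steps.* Call a step *bad* if it raises $\psi(H)$. By the preceding paragraph, bad steps are slow. Thus $E=H-H(a)$ lies in $I$ at both ends of a bad step. By uniformity, there is a positive $v\in I$ such that $|E|\le v$ before, and $|\hat E|\le\sigma v$ after, every bad step. Let $[E]$ be the projection of $E$ onto $[-v,v]$, and set

$$\Lambda_1=\psi(H)-\psi(H(a)+[E]),\qquad\Lambda_2=[E]/v.$$

The function $\Lambda_1$ vanishes at both ends of a bad step. In general it is nondecreasing in $\psi(H)$, and $1$-Lipschitz in each of the bounded quantities $\psi(H(a)\pm v)$. So a slow step raises it by at most an element of $I$.

By (C.1), any step raises $\Lambda_2$ by at most

$$(C\omega^2-\kappa g^2)_+/\sigma v+|\sigma\Lambda_2-\Lambda_2|.$$

For a fast step this is less than $g$. Apply the bound to a step that nearly maximizes the rise minus $g$. We obtain nonnegative $\omega_*,v_1\in I$ such that every rise of $\Lambda_2$ is at most $g+\omega_*^2/v+v_1$.

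Put $v'=v+\omega_*$ and $\Lambda=\Lambda_1+(v/v')\Lambda_2$. Slow steps raise $\Lambda$ by at most an element of $I$, and the fast-step estimate applies to it. By uniformity, there is a positive $v_2\in I$ such that every rise of $\Lambda$ is at most $v_2-c_1g$.

Finally, choose a bounded $f$ with $\sigma_af-f\ge2(v_0+v_2)$. Lemma C.1(i) gives $\sigma f-f\ge v_0+v_2-c_1g/2$. The bounded function $\Lambda-f$ therefore falls by at least $c_1g/2+v_0$ on each step starting in the block. Sum over the finitely many blocks visited. □

**Lemma C.4 (Finite length at each radius).** *Let $r\in\mathbb K^{>0}$ be bounded, let $c\in\mathbb K^N$, and suppose $x-c=\mathcal O(r)$. Then $(x-c)/r$ has finite length.*

*Proof.* First use the flat model with $H=F_k$, $v_*=0$, and small $\delta_0$. Take $Y$ to be the points of a large open ball near which $F_k$ is $C^1$. Lemma C.3 shows that $x$ has finite length, which settles $r\asymp1$.

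If $r=o(1)$, put $y=(x-c)/r$ and

$$H(y)=\tfrac12|y|^2-\Phi(ry)/(rr^+). \tag{C.3}$$

On bounded sets, (B.1) gives $|y^+-y+\nabla H(y)|\lesssim|\Delta c|+|\Delta r|+r|y^+-y|$. So the flat model applies on a large ball. □

For each $r\in\mathcal R$ we may therefore choose $c_r\in\mathbb K^N$ with $x-c_r=o(r)$.

## D A best approximation is exact

**Proposition D.1.** *If some $c\in\mathbb K^N$ satisfies $x-c=\mathcal O(r)$ for all $r\in\mathcal R$, then $x\in\mathbb K^N$.*

*Proof.* We may assume that $z=x-c$ is $o(r)$ for all $r\in\mathcal R$. Indeed, if some $(x-c)/r$ has a nonzero limit, then $r$ has the smallest order in $\mathcal R$, and we replace $c$ by $c_r$.

Suppose $\rho_k=|z_k|$ is not eventually zero. By (B.1), $|\nabla\Phi(0)|\lesssim\rho+\rho^+$, so $|\nabla\Phi(0)|\in\mathcal R^-$. The polar model applies.

**Step 1: $\rho_k$ is eventually positive, and $\rho_k/r_k\to\infty$ for every positive $r\in\mathcal R^-$.**

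If $\mathcal R^-=\{0\}$, then $\nabla\Phi(0)=0$ and $\rho^+\asymp\rho$, which proves the claim.

Otherwise, suppose it fails for $r$. Enlarge $r$ within $\mathcal R^-$ so that $\rho_k<r_k$ infinitely often, and so that Lemma C.3 applies whenever $\rho_k\ge r_k$ and $k$ is large. Since $r\notin\mathcal R$, the ratio $\rho/r$ is unbounded. The run therefore makes infinitely many excursions above $r$, of unbounded relative height.

For a block $b$ with reference point $a_b$, define

$$G_b(\rho)=\lambda(a_b)-\lambda_r,\qquad U(z)=\tfrac12\lambda_r|z|^2-\Phi(z),\qquad U_b(\rho)=U(\rho a_b).$$

Write $\epsilon_k$ for the value of $g+v_0$ at step $k$. On each excursion $\sum\epsilon_k\le C$. For a step in block $b$,

$$\rho^+/\rho-\lambda_r=G_b+\mathcal O(\epsilon_k),\qquad U(z)=U_b(\rho)+\mathcal O(\rho^2\epsilon_k),\qquad g(a_b)\lesssim\epsilon_k. \tag{D.1}$$

Differentiation gives $U_b'=-\rho\,(G_b+\mathcal O(g(a_b)))$.

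Apply (T2) at the cut just above the real multiples of $r$. It gives a real $\tau_0\ge1$ with the following property. For any real $\tau_1$, all large $k$, and $\tau\in[\tau_0,\tau_1]$, both $G_b(\tau r)$ and $g(a_b)(\tau r)$ are within a factor two of monomials in $\tau$ with coefficients in $\mathbb K$.

After increasing $\tau_0$, each block satisfies one of the following on this range:

1. $|G_b|\le M_0\,g(a_b)$, with $M_0$ independent of $\tau_1$.
2. The coefficient of $G_b$ is summable.
3. The coefficient of $G_b$ is not summable, and $-U_b'/(\rho G_b)\in[\frac12,2]$.

Call blocks of the third kind *active*. On an active block, $G_b$ has a fixed sign.

Put $\rho_1=\tau_1r$. Consider a step in an active block with $\tau_0r\le\rho\le\rho_1/2$ and $|G_b|\ge M\epsilon_k$. Integrate $U_b'$ over $[\rho,2\rho]$, use monotonicity on $[2\rho,\rho_1]$, and apply (D.1). For large $M$, independent of $\tau_1$, there is a real $c_2>0$ such that

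$$\begin{aligned}U(z)&\ge U_b(\rho_1)+c_2\rho^2G_b(\rho)&&\text{if }G_b>0,\\ U(z)&\le U_b(\rho_1)&&\text{if }G_b<0.\end{aligned} \tag{D.2}$$

Call these steps *exits* and *entries*, respectively.

Every late upward crossing of $[\tau_0r,\rho_1/2]$ contains an exit, provided $\tau_1$ is large. Indeed, the crossing raises $\log(\rho/r)$ by at least $\log(\tau_1/\tau_0)-C$. By (D.1), all other steps together raise it by at most a constant independent of $\tau_1$, plus $o(1)$. In the same way, every late downward crossing contains an entry.

Enumerate the excursions that exceed $\rho_1/2$. In the $j$th one, choose an exit on the first upward crossing, in block $b_j$, and an entry on the last downward crossing, in block $b_j'$. Blocks cannot rise during an excursion, and the two signs differ. Hence $b_j'<b_j$.

We claim that $b_{j+1}\le b_j'$ for large $j$. Between this entry and the next exit, $\rho\le\rho_1$. So the flat model (C.3) at radius $r$ applies, with potential $U/(rr^+)$.

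Suppose $b=b_{j+1}>b_j'$. Then $U_b(\rho_1)>U_{b_j'}(\rho_1)$. Put $D=G_b(\tau_0r)$, which is positive and not summable. By (D.2), for every sufficiently small real $t>0$, the run crosses the level

$$\beta_t=\big(U_b(\rho_1)+t\,r^2D\big)/(rr^+)$$

upward. For all but finitely many $t$, this level has distance $\gtrsim D$ from the breakpoints of the flat model. It is then a wall by Lemma C.2. One such $t$ can be fixed for each of the finitely many blocks, which proves the claim.

Thus $b_j$ eventually decreases strictly, which is impossible.

**Step 2: a new scale.** The run now stays near the limit, and it eventually remains in one block, with reference point $a$. By Lemmas C.1 and C.3, $\xi_k=\log\rho_k$ satisfies

$$\xi_{k+1}=S_k(\xi_k)+e_k,\qquad S_k(\xi)=\xi+\log\lambda(a)(k,e^\xi),\qquad\sum|e_k|<\infty .$$

On $|\xi-\xi_k|\le1$, we have $S_k'=1+o(1)$ by (A.1). Either $S_k'\le1$ on all these intervals for large $k$, or $S_k'\ge1$ on all of them.

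In the first case, start an exact orbit of $(S_k)$ at $\xi_{k_0}$, with $k_0$ large. It stays within $\sum_{k\ge k_0}|e_k|$ of $\xi_k$. In the second case, exact orbits computed backward from $\xi_j$ obey the same bound, and we take a subsequential limit as $j\to\infty$.

Either way, we obtain $\tilde\rho\asymp\rho$ with $\tilde\rho^+=\lambda(a)(k,\tilde\rho)\,\tilde\rho$. This germ realizes the cut $\mathcal R$. By o-minimality and (T2), $\mathbb K\langle\tilde\rho\rangle$ satisfies property 2 of a scale field. The recursion involves finitely many parameters and gives properties 1 and 3. This contradicts maximality. □

## E A best approximation exists

Suppose the hypothesis of Proposition D.1 fails. Then $\mathcal R$ has no smallest order. The balls $B_r=B(c_r,r)\subset\mathbb K^N$, $r\in\mathcal R$, are directed by inclusion and have empty intersection. We derive a contradiction, which completes the proof of Theorem 4.1.

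All radii from $\mathcal R$ below are taken sufficiently small.

### E.1 A manifold through all the balls

Let $S$ be a $\mathbb K$-definable set of least dimension $m$ that meets every $B_r$. Then $m\ge1$. By (T1), we may assume $S=s(\Omega)$, where $\Omega$ is open, $s$ is $C^3$, $Ds$ is bounded, and $\pi s=\mathrm{id}$ for a coordinate projection $\pi$.

Say that a sequence $w$ is *in the nest* if $w-\pi c_r=o(r)$ for every $r\in\mathcal R$.

**Lemma E.1.** *Every $\mathbb K$-definable subset of $\mathbb K^m$ contains some $\pi B_r$ or is disjoint from some $\pi B_r$. If $w$ is in the nest, then $w\notin\mathbb K^m$. Moreover, each nonzero $f$ in $\mathbb L=\mathbb K\langle w\rangle$ satisfies*

$$f\sim\tilde f\ \text{ for some }\tilde f\in\mathbb K,\qquad\nabla_wf\lesssim f/\ell\ \text{ for some }\ell\in\mathcal R. \tag{E.1}$$

*The gradient bound also holds in $\mathbb L\langle\rho\rangle$ when $\mathcal R^-<\rho<\mathcal R$.*

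*Proof.* Let $Z$ be the union of $\partial\Omega$ and the boundary of the given set. Suppose $Z$ meets every $\pi B_r$. Move along a segment in $\pi B_r$ from a point of $\pi(S\cap B_r)$ until $Z$ is first reached.

Since $Ds$ is bounded, the lifted path ends within $\mathcal O(r)$ of $c_r$, in the set $s(Z\cap\Omega)\cup(\overline S\setminus S)$. This set has dimension less than $m$ and meets every ball, a contradiction. So some $\pi B_r$ avoids $Z$. This proves the first assertion, and also $w\notin\mathbb K^m$.

Let $b\in\mathbb K\langle w_1,\dots,w_{j-1}\rangle$. The graph $\{u_j=b(u_1,\dots,u_{j-1})\}$ misses some $\pi B_r$. Hence $|w_j-b|\ge r/2$ and $w_j-b\sim(\pi c_r)_j-b$. By (T3) and induction on $j$, the field $\mathbb L$ has no new orders of magnitude.

Thus $f$ and each $\partial_if$ lie within a factor two of elements of $\mathbb K$ on some $\pi B_\ell$. The mean value theorem gives the gradient bound.

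For $\mathbb L\langle\rho\rangle$, first apply (T2) over $\mathbb L$ to $f$ and the $\partial_if$. Smoothness and the resulting monomial estimates hold on the product of some $\pi B_\ell$ with an interval around the cut. The same argument applies there. □

Fix $r_0\in\mathcal R$ so small that $r_0|D^2s|=o(1)$ on the balls of radius $\mathcal O(r_0)$ about $\pi c_{r_0}$. For $x'\in B_{r_0}$, the function $|x'-s(u)|^2$ is strongly convex in $u$ there. Its minimizer is $\mathbb K$-definable and Lipschitz in $x'$. Applied to the run, this gives

$$x=s(w)+\nu,\qquad Ds(w)^\top\nu=0,$$

where $w$ is in the nest and $\nu=o(r)$ for every $r\in\mathcal R$.

By Lemmas B.1 and C.4, both $(w-\pi c_r)/r$ and $\nu/r$ have finite length. Equivalently,

$$\frac{w^+-\pi c_r^+-\lambda_r(w-\pi c_r)}r\quad\text{and}\quad\frac{\nu^+-\lambda_r\nu}r\quad\text{are summable.} \tag{E.2}$$

### E.2 The reduced recursion

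**Lemma E.2.** *There is a $\mathbb K$-definable map $\Theta$ such that $(w^+-\Theta(w))/r$ is summable for every $r\in\mathcal R$. Its Jacobian is bounded, and*

$$D\Theta(w)=\Gamma^{-1}B+\text{summable},\qquad\Gamma=Ds^\top Ds,$$

*for a symmetric matrix $B$ over $\mathbb L$.*

*Proof.* **Case 1: $r/k\in\mathcal R$ for every $r\in\mathcal R$.** Then $\nu/r$ is summable for every $r\in\mathcal R$.

Near $\lim x_k$, the contraction principle solves (4.1) by a $\mathbb K$-definable Lipschitz map $x^+=T(x)$. Put $\Theta=\pi T\circ s$. This map has a bounded Jacobian and the required error.

The difference $T\circ s-s^+\circ\Theta$, divided by any $r\in\mathcal R$, is summable at $w$. By (E.1), its derivative is summable. Next, $Ds^+(\Theta(w))-Ds(w)$ is summable by Lemma B.1 and (E.2). By (4.2), the derivative of the $Q$-term is $\mathcal O(|T(s)-s|)$, which is also summable.

With $\Psi=\frac12|\cdot|^2-F_k$, we obtain

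$$Ds\,D\Theta=D(\nabla\Psi\circ s)+\text{summable}.$$

The matrix $B=Ds^\top D(\nabla\Psi\circ s)=D^2(\Psi\circ s)-\langle\nabla\Psi,D^2s\rangle$ is symmetric.

**Case 2: otherwise.** Shrink $r_0$ so that $r_0/k\notin\mathcal R$. Put $c=c_{r_0}$ and pass to the coordinates $y=(x-c)/r_0$. Keep the names $s,w,\nu,\mathcal R$ for the rescaled objects. This change multiplies Jacobians by a scalar. Now $|D^2s|\le1$ on the unit ball, and every $r\in\mathcal R$ exceeds $1/k$.

*An ultrapower.* Consider the sets $\{k:|e_k|<v_k\}$, with $e$ summable and $v\in\mathbb K^{>0}$ not summable. Their finite intersections are infinite. Work in the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter containing them.

Call an element *small* if its absolute value is below every such $v$. Summable sequences are small. Small elements of $\mathbb L$ are summable, by (E.1). Let $\mathcal N$ consist of the elements $e$ for which $e/r$ is small for every $r\in\mathcal R$. It contains the product of a small element with anything less than $\mathcal R$, and hence the product of any two small elements.

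*The force balance.* Let $H$ be the potential (C.3) at radius $r_0$. Put

$$q(w)=\frac{Q\big(c+r_0s(w),\ \Delta c+(\Delta r_0)s(w)\big)-Q(c,\Delta c)}{r_0^+},\qquad\theta=s^+-s-q .$$

By (4.2) and Lemma B.1, $\theta$ and $D\theta$ are summable. Equation (4.2) also gives $\Delta y\equiv-\nabla H(y)+q(w)$ modulo $\mathcal N$. Taylor's formula gives $s^+(w^+)\equiv s^+(w)+Ds\,\Delta w$. Therefore

$$\nabla H(s+\nu)+\theta+\Delta\nu\equiv-Ds\,\Delta w\pmod{\mathcal N}. \tag{E.3}$$

We choose a compact fiber $Y_w$ in the normal space according to the size of $|\nu|$ in the ultrapower.

- If $|\nu|\le\varrho$ for some positive $\varrho\in\mathcal R^-$, let $Y_w$ be the ball of radius $\varrho$. Put $\lambda=\lambda_\varrho$ and $\mathbb L'=\mathbb L$.
- Otherwise $\varrho=|\nu|$ realizes the cut. Let $Y_w$ be the sphere of radius $\varrho$. Put $\lambda=1$ and $\mathbb L'=\mathbb L\langle\varrho\rangle$.

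For $b\in Y_w$, define

$$\chi_b=H(s+b)+\langle\theta,b\rangle+\tfrac12(\lambda-1)|b|^2,\qquad G_b=\nabla H(s+b)+\theta+(\lambda-1)b.$$

Let $\tau_b$ be the norm of the component of $G_b$ along the fiber. For the ball, this is its entire normal component. Then

$$\tau_\nu\in\mathcal N,\qquad Ds^\top G_\nu\equiv-\Gamma\Delta w\pmod{\mathcal N}. \tag{E.4}$$

For the ball, this follows from (E.2), (E.3), and the identity $|\lambda_r-\lambda|\varrho=r^+|\Delta(\varrho/r)|$. For the sphere, it follows because the components of $\Delta\nu$ orthogonal to $\nu$ lie in $\mathcal N$, by (E.2).

*Replacing $\nu$ by a definable point.* The local minimizers of $\tau$ on $Y_w$ form finitely many connected components, and $\tau$ is constant on each. Choose an $\mathbb L'$-point in each. For any $b$, the component of $\{\tau\le\tau_b\}$ containing $b$ contains one of these points, say $a$. By (T1), $|\chi_b-\chi_a|\lesssim\varrho\tau_b$.

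Suppose first that $b$ is an $\mathbb L'$-point. It is then a function of $w$, with $\varrho$ held fixed, and

$$\nabla_w\chi_b=Ds^\top(G_b-\theta)+D\theta^\top b+Db^\top G_b.$$

Lemma E.1 gives $Db=o(1)$. Differentiating $Ds^\top b=0$ gives $Db^\top Ds=\mathcal O(\varrho)$. On the sphere, $Db^\top b=0$. Hence

$$\nabla_w\chi_b=Ds^\top(G_b-\theta)+o(\tau_b)+\mathcal O\big(\varrho(|D\theta|+|Ds^\top G_b|)\big). \tag{E.5}$$

Lemma E.1 also gives $\nabla_w(\chi_b-\chi_a)=o(\tau_b)$. Subtracting (E.5) for $a$ yields

$$|Ds^\top(G_b-G_a)|\le\tau_b+C\varrho\big(|D\theta|+|Ds^\top G_a|+|Ds^\top G_b|\big),$$

with a real $C$ independent of $b$.

This is a first-order assertion over $\mathbb L'$. It therefore holds in the ultrapower for $b=\nu$ and its associated point $a$. Together with (E.4) and (E.5), it gives

$$\nabla_w\chi_a+Ds^\top\theta\equiv-\Gamma\Delta w\pmod{\mathcal N}.$$

*Removing $\varrho$.* By (T3), let $\phi\in\mathbb L^m$ be a componentwise best approximation to $\nabla_w\chi_a$. By (E.2), for each $r\in\mathcal R$ the vector $\nabla_w\chi_a$ is within $r$ times a small element of some vector over $\mathbb L$. So $\phi-\nabla_w\chi_a\in\mathcal N$.

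By Lemma E.1, the derivative of this difference is small. The antisymmetric part of $D\phi$ is therefore small, and hence summable. The vector $\phi$ is summable as well. Put

$$\Theta(w)=w-\Gamma^{-1}(\phi+Ds^\top\theta).$$

Its Jacobian has the stated form, and $w^+-\Theta(w)\in\mathcal N$. By (E.2), the element

$$\big(\Theta(w)-\pi c_r^+-\lambda_r(w-\pi c_r)\big)/r\in\mathbb L^m \tag{E.6}$$

is small, hence summable. A second use of (E.2) gives the error estimate. Finally, (E.1) gives $|D\Theta-I|\lesssim k|\Theta(w)-w|=o(1)$. □

### E.3 The Jacobian is almost constant

**Lemma E.3.** *For some $r\in\mathcal R$, the sequence $r|D^2\Theta(w)|$ is summable.*

*Proof.* Put $A=D\Theta(w)$, $a=|D^2\Theta(w)|$, and $\eta_r=|A-\lambda_rI|$. The expression (E.6) is summable in both cases of Lemma E.2. By (E.1), each $r\in\mathcal R$ therefore has an $\ell_r\le r$ in $\mathcal R$ such that

$$\eta_r\ell_r/r\ \text{ is summable},\qquad a\ell_r\lesssim\eta_r. \tag{E.7}$$

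Suppose that no $ar$ is summable. Then no $\eta_r$ is summable.

If $r'\le\ell_r$, then $\eta_{r'}=o(\eta_r)$. Otherwise $a\ell_{r'}\lesssim\eta_{r'}\ell_{r'}/r'$ would be summable. It follows that $|\lambda_r-\lambda_{r'}|\asymp\eta_r$. Replacing $\eta_r$ by an equivalent element of $\mathbb K$, we obtain

$$\log(r/r')\asymp\Sigma_r,\qquad\Sigma_r(k)=\sum_{j\le k}\eta_r(j).$$

A partial sum of an element of $\mathbb K$ is eventually comparable with every element of $\mathbb K$, because their difference is eventually monotone.

For $r''\le r'\le\ell_r$, the sequence $ar''\lesssim\eta_rr''/r'$ is not summable, whereas $\eta_r/\Sigma_r^2$ is. Hence $r'/r''\le\Sigma_r^2$.

Call a sequence $u\to\infty$ *dominant* if, for some $r\in\mathcal R$, we have $\log(r/r')\lesssim\log u$ for all $r'\le r$ in $\mathcal R$. We have just shown that each $\Sigma_r$ is dominant. Thus $k$ is dominant, since $\Sigma_r\lesssim k$. If $u$ is dominant, then $\Sigma_r\lesssim\log u$ for some $r$, so $\log u$ is dominant too.

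For $f\in\mathbb L$, write $f^\Theta=f^+(\Theta(w))$. If $0\ne f\asymp\tilde f\in\mathbb K$, apply Lemma B.1 to $f/\tilde f$ on a ball given by (E.1), and use (E.6). This gives

$$f^\Theta/f=(\tilde f^+/\tilde f)(1+\text{summable}). \tag{E.8}$$

Let $\mathbb K_0$ be a finitely generated, shift-closed subfield containing $k$ and the parameters of $\Theta$. Then $\mathbb L_0=\mathbb K_0\langle w\rangle$ is finitely generated and closed under $f\mapsto f^\Theta$. We show that for each dominant $u\in\mathbb L_0$ with $u\le k$, some element of $\mathbb L_0$ is $\asymp\log u$. Iterating from $u=k$ then contradicts (T4).

Put $\gamma=u^\Theta/u-1\in\mathbb L_0$. By (E.8), the partial sums of $\gamma$ are $\sim\log u$, and those of $\gamma/\log u$ are $\sim\log\log u$. By the comparability noted above, the ratio of $\gamma/\log u$ to any positive element of $\mathbb K$ has a limit in $[0,\infty]$. By the Stolz–Cesàro theorem, we may read off that limit from partial sums.

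Since $\log\log u$ is dominant, choose $r$ with $\Sigma_r\lesssim\log\log\log u$. Then $\eta_r=o(\gamma/\log u)$. Summable elements of $\mathbb L$ are also $o(\gamma/\log u)$.

Take $b\in\mathbb K$ with $b\sim\gamma/(ar)$. From $ar\lesssim\eta_r\,r/\ell_r$ we get $b\ge(\log u)^{1/2}$. Since $\gamma/(\log u)^2$ is summable and $ar$ is not, $b\lesssim(\log u)^2$. Hence $\log b\asymp\log\log u$, and so $\Delta b/b\asymp\gamma/\log u$.

Apply (E.8) to $f=\gamma/a\sim rb$, which belongs to $\mathbb L_0$. We obtain

$$|A-(f^\Theta/f)I|\asymp\gamma/\log u.$$

Dividing $\gamma$ by the left side gives the required element of $\mathbb L_0$. □

### E.4 Shadowing and proof of Theorem 4.1

**Lemma E.4.** *Some sequence $\tilde w$ in the nest satisfies $\tilde w^+=\Theta(\tilde w)$.*

*Proof.* By Lemmas E.1–E.3, on some $\pi B_{r_1}$ the Jacobian $D\Theta$ differs by a uniformly summable amount from one matrix $\Gamma^{-1}B$ over $\mathbb K$. Write this matrix as $P^{-1}MP$, where $M=\operatorname{diag}(m_i)$ and $P,P^{-1}$ are bounded matrices over $\mathbb K$.

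The increments of $P$ are summable. For $\xi=P(\tilde w-w)$, the desired equation is therefore

$$\xi^+=M\xi+N_k(\xi)+e.$$

Here $e/r$ is summable for every $r\in\mathcal R$, and $N_k(0)=0$. For any $r_2=o(r_1)$, the Lipschitz constants of $N_k$ on $|\xi|\le r_2$ are summable.

Call $i$ *stable* if $|m_i|\le\lambda_r$ for all $r\in\mathcal R$. Otherwise, $|m_i|\ge\lambda_r$ for all $r\in\mathcal R$ of sufficiently small order. From a starting time $k_0$, define

$$(\mathcal Gf)_i(k)=\begin{cases}\displaystyle\sum_{k_0\le j<k}m_i(k-1)\cdots m_i(j+1)\,f_i(j),&i\text{ stable},\\[2mm]\displaystyle-\sum_{j\ge k}\big(m_i(k)\cdots m_i(j)\big)^{-1}f_i(j),&\text{otherwise.}\end{cases}$$

For each sufficiently small $r$, and $k_0$ large depending on $r$,

$$|\mathcal Gf(k)|\le r_k\sum_{j\ge k_0}\|f(j)\|_1/r_{j+1}.$$

Choose such an $r_2=o(r_1)$. For large $k_0$, the map $\xi\mapsto\mathcal G(N(\xi)+e)$ is a contraction on $\{\sup_k|\xi_k|/r_{2,k}\le1\}$. Its fixed point solves the equation.

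Along this solution, write $N_k(\xi_k)=E_k\xi_k$ with $\sum|E_k|<\infty$. Given a smaller $r\in\mathcal R$, restart at a later time. Then

$$\xi=\xi^0+\mathcal G(E\xi+e),$$

where $\xi^0=\mathcal O(r)$ carries the stable initial data. The Neumann series for this linear equation converges in both the $r_2$-weighted and the $r$-weighted supremum norms. So $\xi=\mathcal O(r)$ for every $r\in\mathcal R$, and $\tilde w$ is in the nest. □

*Proof of Theorem 4.1.* If the hypothesis of Proposition D.1 fails, take $\tilde w$ from Lemma E.4. By Lemma E.1, $\mathbb K\langle\tilde w\rangle$ strictly contains $\mathbb K$ and satisfies property 2 of a scale field. The recursion gives properties 1 and 3. This contradicts maximality. So Proposition D.1 applies, and $x\in\mathbb K^N$. □

## F Proof of Proposition 4.3

**Consensus.** Let $c_k$ be the distance from $\mathbf x_k$ to the consensus subspace. Then $\nabla V_k(\mathbf x_k)=(I-W)\mathbf x_k+\mathcal O(\alpha_k)$.

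The normal part of $x_j-x_i$ at $x_i$ is $\mathcal O(|x_j-x_i|^2)$. Also $\mathcal P(x+\xi)=x+\xi+\mathcal O(|\xi|^2)$ for tangent $\xi$. Therefore

$$\mathbf x_{k+1}=W\mathbf x_k+\mathcal O(\alpha_k+c_k^2),\qquad c_{k+1}\le\sigma_2c_k+C(\alpha_k+c_k^2).$$

For small $\alpha_0$, induction gives $Cc_k\le(1-\sigma_2)/2$ and shows that all projections are well defined. Unrolling the recursion gives $c_k=\mathcal O(\alpha_k)$. Hence $\nabla V_k(\mathbf x_k)$ and the increments tend to zero.

**Reduction to Theorem 4.1.** Use $\mathcal P$ and $P_x$ also for the product $\mathcal M^n$. In a tubular neighborhood of it, put

$$F_k=\tfrac14\operatorname{dist}(\cdot,\mathcal M^n)^2+V_k\circ\mathcal P.$$

On $\mathcal M^n$, $\nabla F_k$ is the Riemannian gradient of $V_k$. Since $\alpha_0/\mu_0<\lambda_{\min}(W)$, the gradient $\nabla V_k$ is eventually $L_0$-Lipschitz for some $L_0<1$.

For $x,x'\in B(\mathbf x_k,\delta)$ and $P=P_{\mathbf x_k}$,

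$$\begin{aligned}\nabla F_k(x)-\nabla F_k(x')={}&\tfrac12(I-P)(x-x')+P\big(\nabla V_k(\mathcal Px)-\nabla V_k(\mathcal Px')\big)\\&+\mathcal O\big((\delta+\alpha_k)|x-x'|\big).\end{aligned}$$

Moreover, $\mathcal Px-\mathcal Px'=P(x-x')+\mathcal O(\delta|x-x'|)$. The Lipschitz constant of $\nabla F_k$ is thus at most $\max(\frac12,L_0)+\mathcal O(\delta+\alpha_k)$. This stays below one for small $\delta$ and large $k$.

For small $v$, let $\xi(x,v)$ be the tangent vector at $\mathcal Px$ that solves the linear equation $P_{\mathcal P(x+v)}(\xi-v)=0$. It is definable and Lipschitz, and it vanishes at $v=0$. On an actual step, it recovers the tangent vector used in (3.1). Put

$$Q(x,v)=\mathcal P(\mathcal Px+\xi)-\mathcal Px-\xi.$$

The map $\mathcal P$ is $C^2$. So the remainder $\mathcal P(u+\xi)-u-P_u\xi$ has derivatives $\mathcal O(|\xi|)$ in both $u\in\mathcal M^n$ and $\xi$. This gives (4.2).

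Theorem 4.1 now yields non-oscillation, item 2, and convergence of the iterates and of the bounded multipliers $z_i=\nabla h_{\mu_k}(x_{i,k})$.

**Stationarity.** Put $y_i=\operatorname{prox}_{\mu_kh}(x_{i,k})$, so that $z_i\in\partial h(y_i)$ and $|y_i-\bar x_k|=\mathcal O(\mu_k)$. Let $\bar y$ and $\bar z$ be the arithmetic means.

By Corollary 4.2, the Riemannian gradient of $V_k$ is $o(1/k)$. Sum its $n$ components. The vectors $[(I-W)\mathbf x_k]_i$ sum to zero, so their tangent projections sum to $\mathcal O(c_k^2)$. Dividing by $n\alpha_k$ gives

$$|P_{\bar x_k}(\nabla\bar f(\bar x_k)+\bar z)|=o\big(1/(k\alpha_k)\big)+\mathcal O(\alpha_k).$$

The map $\partial h$ has a closed graph and convex values. Passing to the limit proves item 1. For $n=1$, item 3 follows as well.

For general $n$, put $y=\operatorname{prox}_h(\bar y+\bar z)$ and $z=\bar y+\bar z-y\in\partial h(y)$. Average the monotonicity inequalities $\langle z-z_i,y-y_i\rangle\ge0$. This gives

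$$|z-\bar z|^2=|y-\bar y|^2\le\frac1n\sum_i\langle z_i-\bar z,\,y_i-\bar y\rangle\lesssim c_k^2/\mu_k.$$

The last estimate holds because the proximal map is nonexpansive and $\nabla h_{\mu_k}$ is $1/\mu_k$-Lipschitz. The pair $(y,z)$ therefore certifies the tolerance

$$\mathcal O\Big(\frac1{k\alpha_k}+\mu_k+\frac{\alpha_k}{\sqrt{\mu_k}}\Big),$$

which is item 3. □
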